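# The Communication Cost of Personalized Validity in Multi-Agent Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction lets agents calibrate on each other's data. Under covariate shift, one score from each agent suffices to calibrate one chosen agent. We determine the cost of calibrating all of them. Consider $K$ agents with $n$ points each, known bounded density ratios, and $b\gtrsim\log K$ bits per agent. For large $n$, the best effective sample size that can be given to every agent is, up to constants, $Kn\min\{1,b/d\}$. Here $d$ is the value of a semidefinite program built from a matrix version of Kish's formula. The lower bound holds at every data distribution, for arbitrary prediction sets and unlimited interaction. A one-shot protocol attains it without knowing the distribution, and gives every agent finite-sample marginal and calibration-conditional coverage. The dimension $d$ can be of order $\log^2K$ for a single binary covariate, and of order $K$ for exponential tilts. For one family of tilts we prove, at every sample size, that the effective sample size is $O(nb)$ however many agents join. An analogous limit holds under differential privacy.

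## 1 Introduction

The accuracy of conformal prediction is limited by the number of calibration points. Agents whose covariate distributions differ can increase this number by weighting each other's scores with density ratios (Tibshirani et al., 2019).

Vejling et al. (2026) ask for a way of doing so that is valid for each agent, private, and light on communication. They analyse one target agent, for which every agent reports one weighted quantile. For one target, a message of this size is enough to reach the accuracy of the pooled data: each agent can convert its sample to a target sample by rejection sampling, and the bounds of Humbert et al. (2024) then apply. However, the reported quantile depends on the target. Serving all $K$ agents in this way takes $K$ quantiles from each of them.

This paper determines how much of that factor $K$ is necessary, for every collection of bounded density ratios and every data distribution.

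**Problem formulation:** Fix $\alpha\in(0,1)$, $\delta\in(0,1/4]$ and $B\ge1$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\delta,B$.

We are given a score $S=\hat s(X,Y)$ and weight functions $w_1,\dots,w_K:\mathcal X\to[1,B]$, where $K\ge2$. A *base law* is any law $P$ of $(X,Y)$ under which $S$ has a continuous distribution function. Agent $k$ holds $n$ independent points $\mathcal D^k$ from
$$P^k=\omega_kP,\qquad \omega_k=w_k(X)/\mathbb E_Pw_k\in[1/B,B].$$
The samples are independent, $\mathcal D=(\mathcal D^1,\dots,\mathcal D^K)$, and $P$ is unknown. This is covariate shift with density ratios known up to normalization.

In a *protocol*, the agents write finitely many messages on a public board, which initially holds shared randomness. The board determines who writes next and when to stop. A message may depend on the board and on the writer's data and private randomness. A server without data can be simulated by every agent, so its messages are free. The protocol is *one-shot* if all agents write once, simultaneously.

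Let $M$ be the final board. Agent $j$ computes a prediction rule $\mathcal C_j$ from its *view*, which consists of $M$, $\mathcal D^j$ and its private randomness. Write $\mathrm{Cov}_j=P^j\{(x,y):y\in\mathcal C_j(x)\}$. The guarantees of marginal coverage (MC) and calibration-conditional coverage (CCC) are, respectively,
$$\mathbb E[\mathrm{Cov}_j]\ge1-\alpha,\qquad \mathbb P(\mathrm{Cov}_j\ge1-\alpha)\ge1-\delta .$$
A protocol is *valid* if the CCC guarantee holds for every agent and every base law.

Choose $q_j$ with $P^j(S>q_j)=\alpha$. We measure efficiency by the *excess*
$$\mathrm{Exc}_j=P^j\{(x,y):y\in\mathcal C_j(x),\ \hat s(x,y)>q_j\}.$$
For a threshold rule this is the overcoverage $(\mathrm{Cov}_j-1+\alpha)_+$. Calibrating on $N$ points from $P^j$ gives an excess of order $N^{-1/2}$, and this fixes the meaning of an effective sample size.

A protocol has *budget* $b$ at $P$ if the mutual information satisfies $I(M;\mathcal D)\le Kb$, in nats. This covers two constraints.

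- **Communication.** A protocol that writes at most $Kb$ bits in total has budget $b$.
- **Privacy.** Suppose that $M$ is $\rho$-zero-concentrated differentially private ($\rho$-zCDP; Bun and Steinke, 2016). Changing one record $Z_i$ then changes the law of $M$ by at most $\rho$ in Kullback–Leibler divergence. Since the records are independent, $I(M;\mathcal D)\le\sum_iI(M;Z_i\mid Z_{-i})\le Kn\rho$. The protocol has budget $\rho n$.

**Preview of results:** Define
$$\psi_j=\omega_j\,(\mathbb 1\{S>q_j\}-\alpha),\qquad \Gamma_{jl}=\mathbb E_P[\psi_j\psi_l].$$
If $S$ is independent of $X$, then $\Gamma_{jj}=\alpha(1-\alpha)\mathbb E_P\omega_j^2$. This is the quantity behind the Kish effective sample size used by Vejling et al. The off-diagonal entries measure how far information sent for one agent also serves another.

Let $\mathcal A$ be the set of positive definite $K\times K$ matrices with diagonal entries at most $1$. The *personalization dimension* is
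$$d=d(\Gamma)=\inf_{A\in\mathcal A}\operatorname{tr}(A^{-1}\Gamma),$$
and $1\lesssim d\lesssim K$. We prove that the optimal effective sample size for the worst-served agent has order
$$n_{\rm eff}=\frac{Kn}{1+d/b}.\tag{1}$$

**Related works:** Table 1 lists the closest federated methods. Plassier et al. (2024) calibrate one target in several rounds, and Wen et al. (2026) study group-conditional guarantees. For one target and centralized data, Pournaderi (2026) finds the asymptotic variance of weighted calibration, and Isaev et al. (2026) give minimax rates. To our knowledge, the cost of serving all agents has not been determined before.

| Method | Coverage for | Upload per agent |
|---|---|---|
| Lu et al. (2023) | a mixture of the agents | a quantile sketch |
| Humbert et al. (2023, 2024) | all agents, identical laws | one score |
| Vejling et al. (2026), one-shot | one agent, covariate shift | one quantile and weight sums |
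| This paper | all agents, covariate shift | $O(d+\log K)$ bits for pooled accuracy |

*Table 1: Comparison with federated calibration methods.*

Our lower bounds build on the theory of distributed estimation. Barnes et al. (2020) bound the trace of the Fisher information in a transcript. Braverman et al. (2016) prove a data processing inequality for two hypotheses, and Duchi and Rogers (2019) transfer such bounds to privacy. Lemma 3 below has features of both bounds: one matrix of small trace controls finite perturbations in all directions. This is what yields a bound at each fixed distribution. The example in Theorem 3 embeds the hide-and-seek problem of Shamir (2014).

Factorization norms like $d$ govern private linear queries (Edmonds et al., 2020; Nikolov and Tang, 2024). Our protocol uses hashing with side information (Slepian and Wolf, 1973; for mean estimation, Mayekar et al., 2021). It also uses the shared random cutoff of replicable learning (Impagliazzo et al., 2022).

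## 2 Calibrating all agents from one message each

Each agent estimates the miscoverage of all $K$ targets at pilot thresholds. It sends a hash of a few rounded random projections of this vector. A receiver can invert the hash because its own estimate of the vector is close.

Let $b\ge27\log_2K$ be an integer, and put $m=\lfloor b/9\rfloor$ and $N=\lfloor n/3\rfloor$. Each agent splits its data into three parts of size $N$. An agent that *aborts* outputs the whole label space. All agents abort if $N=0$.

***Design phase:*** For $t\in\mathbb R^K$, let $p_j(t)=P^j(S>t_j)$. Let $\Gamma(t)$ be the Gram matrix in $L^2(P)$ of the functions $\omega_j(\mathbb 1\{S>t_j\}-p_j(t))$. A *design* $\tau=(t,A,T)$ consists of a vector $t$, a matrix $A\in\mathcal A$ and a number $T\ge m$, all rational. With $\Lambda=A^{-1/2}\Gamma(t)A^{-1/2}$, its loss is
$$\ell(\tau)=\max\Big\{4K\max_j|p_j(t)-\alpha|,\ \frac{\|\Lambda\|_{\rm op}}{4B},\ \frac{\operatorname{tr}\Lambda}{T},\ \frac{T}{4(d+m)}\Big\}.$$

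Fix an enumeration of the designs, and draw a shared cutoff $u$ uniformly from $[1,2]$. Agent $k$ estimates $\ell$ by replacing $P$ with the empirical law of its first part, weighted proportionally to $1/w_k$. Among the first $n$ designs, it selects the earliest one whose estimated loss is below $u$, or the first design if there is none. Call its choice $\tau_k$. This phase uses no communication.

***Calibration phase:*** The shared randomness also contains independent vectors $\xi_{kl}\sim\mathcal N(0,I_K)$ and uniform variables $U_{kl}\in[0,1]$, for $k\le K$ and $l\le m$. It further contains independent uniformly random functions $h_k$ with values in $\{0,1\}^b$. Using its design and its second part, agent $k$ computes
$$\hat p^k_j=\frac{\sum_i(w_j/w_k)(X_i)\,\mathbb 1\{S_i>t_j\}}{\sum_i(w_j/w_k)(X_i)}\quad(j\le K),\qquad y^k=\sqrt N A^{-1/2}\hat p^k .$$
With $\Delta=30B\sqrt T$, define
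$$Q_k(y)=\big(\lfloor\langle\xi_{kl},y\rangle/\Delta+U_{kl}\rfloor\big)_{l\le m}.$$
Agent $k$ sends the $b$ bits $h_k(\tau_k,Q_k(y^k))$.

***Testing phase:*** Agent $j$ uses its own design throughout.

1. For each $k$, it finds $v^k\in\mathbb Z^m$ with $\|v^k\|_1\le4m$ such that $h_k(\tau_j,Q_k(y^j)+v^k)$ equals message $k$. It aborts if there is none.
2. It computes
$$\tilde p=\hat p^j_j+\frac{\Delta}{Km\sqrt N}\sum_{k,l}v^k_l\,(A^{1/2}\xi_{kl})_j,\qquad \sigma^2=C_*\Big(\frac T{KmN}+\frac1{N^2}\Big),\tag{2}$$
where $C_*$ is a sufficiently large constant depending only on $B$.
3. It sets $\alpha'=\alpha-\sigma/\sqrt\delta$, and lets $r$ be the integer nearest to $(N+1)(\tilde p-\alpha')$. It aborts if $\alpha'<0$ or $|r|>N/K$.
4. Starting from $t_j$, it moves to the $|r|$-th next score of its third part, upward if $r>0$ and downward if $r<0$. It stays at $t_j$ if $r=0$, and reaches $\pm\infty$ if the scores run out. With $\hat t$ the point reached, it outputs $\mathcal C_j(x)=\{y:\hat s(x,y)\le\hat t\}$.

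**Limitations:** The ratios are known and bounded, and we do not optimize the dependence on $\alpha,\delta,B$. Formula (1) is proved for $b\gtrsim\log K$ and large $n$. The protocol above is valid for every $n$, but it may abort when $n$ is small, and its searches are not computationally efficient. The lower bounds use the CCC guarantee, and they concern protocols that finish communicating before the test point arrives.

**Key theoretical results:** All proofs are in Section S1.

**Theorem 1 (lower bound at every distribution).** *For all weights and every base law $P$, there is $n_0$ such that the following holds for $n\ge n_0$ and $b\ge\log K$. Every valid protocol with budget $b$ at $P$ has an agent $j$ for which, under $P$,*
$$\mathbb P\big(\mathrm{Exc}_j\ge c\,n_{\rm eff}^{-1/2}\big)\ge1/2 .$$

The protocol in Theorem 1 may use any number of rounds, and it may be tailored to $P$. By the next theorem, neither freedom gains more than a constant factor.

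**Theorem 2 (matching one-shot protocol).** *For every $n$ and every base law, the protocol above gives each agent both the MC and the CCC guarantee. For every base law, all sufficiently large $n$, and every agent $j$,*
$$\mathbb P\big(\mathrm{Exc}_j\le C\,n_{\rm eff}^{-1/2}\big)\ge0.9 .$$

For the hardest shifts, the lower bound holds at all sample sizes, including $n\ll K$.

**Theorem 3 (all sample sizes).** *Let $\mathcal X=\{\pm1\}^K$, $\mathcal Y=[0,1]$, $\hat s(x,y)=y$ and $w_j(x)=2+x_j$. Let $P$ be uniform. For all $n\ge1$ and $b\ge\log K$, every valid protocol with budget $b$ at $P$ satisfies, under $P$,*
$$\mathbb P\Big(\mathrm{Exc}_j\ge\frac{\min\{\alpha,1-\alpha\}}{400\sqrt{nb}}\Big)\ge\frac12$$
*for at least half of the agents.*

In this example, collaboration multiplies the local sample size by at most $O(b)$, however many agents join. Under $\rho$-zCDP the factor is $O(\rho n+\log K)$. All agents here have the same score distribution, so plain pooling would give the right answer. The budget is spent on certifying this for each agent.

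## 3 The personalization dimension of common shifts

The worst value of $d$ can be read from the weights alone. Let $\kappa$ be the infimum of
$$\max_j\|a_j\|^2\cdot\sup_x\|\Phi(x)\|^2$$
over all representations $w_j(x)=\langle a_j,\Phi(x)\rangle$ in a Hilbert space. This is the squared factorization norm of the weights. It is small exactly when the weights lie in a small ball of a reproducing kernel Hilbert space whose kernel is bounded by one.

**Proposition 1.** *For every base law, $d\lesssim\kappa\log^2K$. If some conditional law of $Y$ makes $S$ uniform on $[0,1]$ at every $x$, as for absolute residuals, then $\sup_Pd\gtrsim\kappa$.*

For such scores, polylogarithmic messages give pooled accuracy at every base law if and only if $\kappa$ is polylogarithmic in $K$.

The next two examples are exponential tilts, the type of shift in the regression experiments of Vejling et al.

**Proposition 2.**

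*(a) Let $X\in\{0,1\}$ with $P(X=1)=\alpha/4$, let $S$ given $X$ be uniform on $[X,X+1]$, and let $w_j(x)=2^{xj/K}$. Then $d\asymp\log^2K$.*

*(b) Let $X$ be uniform on $\{\pm1\}^D$ and independent of $S$. Index the $K=\binom Dr$ agents by the sets $J\subset[D]$ of size $r$, and let $w_J(x)\propto\prod_{l\in J}(1+x_l/(2r))$. Then one can take $B=3$, and $d\ge\alpha(1-\alpha)(2r)^{-2r}K$.*

Part (a) shows that the factor $\log^2K$ in Proposition 1 is needed. Part (b) shows that the number of parameters does not control the cost. With $D$ tilt parameters, the cost can exceed any fixed power of $D$.

The same quantity $\kappa$ gives a private protocol at every sample size. It applies the factorization mechanism (Edmonds et al., 2020).

**Proposition 3.** *Fix a grid of $G$ thresholds, and let $L=1+\lceil\log_2(G+1)\rceil$. Let $\gamma$ be the largest $P$-probability of the $G+1$ score intervals cut out by the grid. There is a valid one-shot $\rho$-zCDP protocol for which each agent has, with probability at least $0.9$,*
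$$\mathrm{Exc}_j\lesssim\gamma+L^{3/2}\sqrt{\frac{1+\kappa/(\rho n)}{Kn}} .$$

We always have $\kappa\le B^2K$. With a uniform grid of $Kn$ points, Proposition 3 therefore matches Theorem 3 up to a factor $\log^{3/2}(Kn)$ whenever $\log K\le\rho n\le K$.

## 4 Conclusion

Calibrating one agent and calibrating all agents have different costs. The second is governed by the whole matrix $\Gamma$, through the dimension $d$. Order $d+\log K$ bits per agent give every agent the accuracy of the pooled data in one round. For budgets between $\log K$ and $d$, the effective sample size falls in proportion to the budget, and interaction does not recover the loss.

## S1 Proofs

The proofs use three lemmas, which are stated and proved at the end of this section.

They also use a standard property of protocols. Let $V^k$ collect the data and private randomness of agent $k$. Then $V^1,\dots,V^K$ are independent given $M$. This follows by induction on the messages, since each message is a function of the board and of a single $V^k$.

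**Proof of Theorem 1.** Let $e=(e_1,\dots,e_r)$, with $r\le K$, be an orthonormal basis of the span of the $\psi_j$ in $L^2(P)$. Its entries are bounded and have mean zero. Write $\psi_j=\langle a_j,e\rangle$. Let $\bar e_k$ and $\Sigma_k$ be the mean and covariance of $e$ under $P^k$, and note that $\Sigma_k\preceq BI$.

For $\|h\|\le1$ and large $n$, the law $P_h=(1+\langle h,e\rangle/\sqrt n)P$ is a base law, and
$$\frac{dP_h^k}{dP^k}=1+\frac{\langle h,e-\bar e_k\rangle}{\sqrt n+\langle h,\bar e_k\rangle}\le2,\qquad P^j_h(S>q_j)-\alpha=\frac{\langle h,a_j\rangle}{\sqrt n+\langle h,\bar e_j\rangle}.$$
By Lemma 2, it suffices to find $j$ and $h$ with $\langle h,a_j\rangle\gtrsim\sqrt{(1+d/b)/K}$ such that the views of agent $j$ under $P$ and $P_h$ are within total variation distance $1/4$. Let $L^k_h$ be the likelihood ratio of $\mathcal D^k$. All $o(1)$ terms below are uniform in $h$, $b$ and the protocol.

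*Step 1: the case $d\le b$.* Take $h=a_1/(4\|a_1\|\sqrt{BK})$. We have $\mathbb E(L^k_h)^2=\exp(h^\top\Sigma_kh)+o(1)$. The $\chi^2$-divergence for all the data is therefore at most $\exp(1/16)-1+o(1)$, and the total variation distance is below $1/4$. Moreover $\langle h,a_1\rangle^2=\Gamma_{11}/(16BK)$, and $\Gamma_{11}\ge\alpha(1-\alpha)/B$. This settles the case $d\le b$.

*Step 2: reduction to random signs.* Let $\varepsilon^k=(\varepsilon^k_1,\dots,\varepsilon^k_n)$ consist of independent uniform vectors in $\{\pm1\}^r$. The two sums
$$n^{-1/2}\sum_{Z\in\mathcal D^k}(e(Z)-\bar e_k)\qquad\text{and}\qquad n^{-1/2}\sum_i\Sigma_k^{1/2}\varepsilon^k_i$$
both converge in law to $\mathcal N(0,\Sigma_k)$. Hence we can couple $\varepsilon^k$ with $\mathcal D^k$ so that their difference tends to zero in probability. We do this independently for each $k$, and append $\varepsilon^k$ to $V^k$. The protocol does not use $\varepsilon^k$, so
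$$\sum_kI(M;\varepsilon^k)\le\sum_kI(M;\mathcal D^k)\le I(M;\mathcal D)\le Kb.$$

Put $\theta_k=\Sigma_k^{1/2}h/\sqrt n$ and $\tilde L^k_h=\prod_i(1+\langle\theta_k,\varepsilon_i^k\rangle)$. By Taylor expansion, each of $\log L^k_h$ and $\log\tilde L^k_h$ equals the inner product of $h$ with the corresponding sum, minus $h^\top\Sigma_kh/2$, plus $o_P(1)$. Both likelihood ratios are bounded in $L^2$, so $\mathbb E|L^k_h-\tilde L^k_h|=o(1)$. By independence,
$$\mathbb E\Big|\prod_kL^k_h-\prod_k\tilde L^k_h\Big|=o(1).$$

*Step 3: a direction that the board misses.* Take the matrices $J_k$ from Lemma 3, and set
$$H=Bb\,I_r+\sum_k\Sigma_k^{1/2}J_k\Sigma_k^{1/2}.$$
Then $\operatorname{tr}H\le3BKb$. Let $c_0=10^{-4}$, and suppose that $h^\top Hh\le c_0$. Then $\|h\|\le1$, $n\|\theta_k\|^2\le c_0/b$, and $\|\theta_k\|_1\le1$ for large $n$. By Lemma 3 and Step 2, the two views of any agent are within distance
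$$K\exp\Big(1-\frac b{2c_0}\Big)+9\sqrt{c_0/b+c_0}+o(1)\le\frac14,$$
where we used $b\ge\log K\ge\log2$.

Apply Lemma 1 to the representation $\psi_j=\langle H^{-1/2}a_j,H^{1/2}e\rangle$. It gives an agent $j$ with $a_j^\top H^{-1}a_j\ge d/\operatorname{tr}H$. Let $h$ be the positive multiple of $H^{-1}a_j$ with $h^\top Hh=c_0$. Then
$$\langle h,a_j\rangle^2=c_0\,a_j^\top H^{-1}a_j\ge\frac{c_0\,d}{3BKb}.$$
This settles the case $d>b$. ∎

**Proof of Theorem 2.** Fix an agent $j$, and let $\mu=1-\mathrm{Cov}_j$. Note that $m\ge\max\{3,2\log_2K\}$.

In Steps 1–3 we condition on $u$ and on the first parts of all samples. The designs are then fixed, but they may be poor and may differ between agents. Implicit constants in these steps depend only on $B$. We define $\hat p^k$, $y^k$ and $Q_k$ for all $k$ using the design $\tau_j$, and write $p=p_j(t)$.

*Step 1: correct decoding.* We have $\hat p^k_j-p=\bar f/\bar w$, where $\bar f$ and $\bar w$ are the sample means of $(\omega_j/\omega_k)(\mathbb 1\{S>t_j\}-p)$ and $\omega_j/\omega_k$. These variables are bounded, their expectations are $0$ and $1$, and $\bar w\ge B^{-2}$. Since $\bar f/\bar w=\bar f+\bar f(1-\bar w)/\bar w$, we obtain
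$$\mathbb E(\hat p_j^k-p)^4\lesssim\frac1{N^2},\qquad \mathbb E\Big(\frac1K\sum_k\hat p^k_j-p\Big)^2\lesssim\frac1{KN}+\frac1{N^2}.\tag{3}$$

Let $\bar v^k=Q_k(y^k)-Q_k(y^j)$, and let $\bar p$ be the estimate in (2) with $\bar v^k$ in place of $v^k$. The entry $\bar v^k_l$ is within $1$ of $\langle\xi_{kl},y^k-y^j\rangle/\Delta$, and this is also its mean over $U_{kl}$. Given the data, the terms $\Delta\bar v^k_l(A^{1/2}\xi_{kl})_j$ are therefore independent, with means $\sqrt N(\hat p^k_j-\hat p^j_j)$. Thus $\bar p$ has conditional mean $K^{-1}\sum_k\hat p^k_j$.

Let $\mathcal G$ be the event $\max_k\|y^k-y^j\|\le100\Delta$, which depends only on the data. On $\mathcal G$, each term has conditional second moment $O(\Delta^2)$, because $A_{jj}\le1$. By (3) and $T\ge m$,
$$\mathbb E[(\bar p-p)^2;\mathcal G]\lesssim\frac T{KmN}+\frac1{N^2}.\tag{4}$$

*Step 2: undetected failures.* Let $\mathcal S$ be the event that the agent finds a vector $v^k$ for every $k$. A *collision* occurs if a candidate input, different from the sender's input, has the same hash as the sender's input. There are at most $2^m\binom{5m}m\le2^{6m}$ candidates per message. A collision therefore has probability at most $K2^{6m-b}\le K8^{-m}$.

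On $\mathcal S$, in the absence of a collision, all designs agree and $v^k=\bar v^k$ for every $k$. In particular $\|\bar v^k\|_1\le4m$. If also $\|y^k-y^j\|>100\Delta$, then the $m$ independent standard normal variables $\zeta_l=\langle\xi_{kl},y^k-y^j\rangle/\|y^k-y^j\|$ satisfy $\sum_l|\zeta_l|\le m/20$. This has probability at most
$$\exp(m)\big(\mathbb E\exp(-20|\zeta_1|)\big)^m\le8^{-m}.$$
Hence there is an event $\mathcal F$ of probability at most $2K8^{-m}$ such that, on $\mathcal S\setminus\mathcal F$, the event $\mathcal G$ holds and $\tilde p=\bar p$.

On all of $\mathcal S$ we have
$$|\tilde p-p|\le R:=|\hat p_j^j-p|+\frac{4\Delta}{\sqrt N}\max_{k,l}|(A^{1/2}\xi_{kl})_j|,\qquad \mathbb ER^4\lesssim\frac{T^2Km}{N^2}.$$
Since $K^4m^38^{-m}\lesssim1$, the Cauchy–Schwarz inequality gives $\mathbb E[R^2;\mathcal F]\lesssim T/(KmN)$. So the bound (4) also holds for $\mathbb E[(\tilde p-p)^2;\mathcal S]$.

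*Step 3: validity.* The third part of the sample is independent of $r$. Transform its scores by their distribution function, and regard them as uniform points on a circle of length one. The distance $W$ from a fixed point to the $|r|$-th next point has law $\mathrm{Beta}(|r|,N+1-|r|)$, with $W=0$ if $r=0$. Its mean is $|r|/(N+1)$, and its variance is at most $1/(KN)$ when $|r|\le N/K$.

If the agent does not abort, then $\mu$ equals $p-\operatorname{sign}(r)W$ clipped to $[0,1]$, and $\alpha'\in[0,1]$. Therefore
$$|\mu-\alpha'|\le|\tilde p-p|+\frac1{2N}+|W-\mathbb E[W\mid r]| .$$
For $C_*$ large enough, it follows that
$$\mathbb E[(\mu-\alpha')^2;\text{no abort}]\le\sigma^2.\tag{5}$$
An abort gives $\mu=0$, so both guarantees hold if $\alpha'<0$. Otherwise (5) gives $\mathbb P(\mu>\alpha)\le\delta$ by Chebyshev's inequality, and $\mathbb E\mu\le\alpha'+\sigma\le\alpha$. Removing the conditioning proves both guarantees.

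*Step 4: agreement on a good design.* Choose $A_0\in\mathcal A$ with $\operatorname{tr}(A_0^{-1}\Gamma)<d+1$. Take $t=q$, $A=(A_0+\Gamma/B)/3$, and $T$ strictly between $3(d+m)$ and $4(d+m)$. Since $\Gamma_{ll}\le B/4$, the diagonal of $A$ is below $1$. Also $\|\Lambda\|_{\rm op}\le3B$ and $\operatorname{tr}\Lambda<T$. By continuity, a nearby rational design has loss below $1$.

For each fixed design, the estimated loss is consistent. This follows from the Glivenko–Cantelli theorem with bounded weights, the continuity of the score distribution, and the continuity of $d$ in Lemma 1. For almost every $u$, no design has loss exactly $u$. With probability tending to one, all agents then select the earliest design with $\ell(\tau)<u$. That design satisfies
$$|p-\alpha|<\frac1{2K},\qquad\|\Lambda\|_{\rm op}<8B,\qquad\operatorname{tr}\Lambda<2T,\qquad T<8(d+m).$$

*Step 5: efficiency.* Fix such a $u$ and its design. The vector $y^k-\sqrt NA^{-1/2}p(t)$ converges in law to a centred Gaussian vector with covariance at most $B\Lambda$. By Gaussian concentration, the norm of this limit is below
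$$\sqrt{2BT}+4B\sqrt{8m}<\Delta/2$$
except with probability $\exp(-8m)$.

When $\|y^k-y^j\|\le\Delta$, we have $\|\bar v^k\|_1\le m+\sum_l|\zeta_l|$ with $\zeta_l$ independent and standard normal. By a Chernoff bound, this exceeds $4m$ with probability at most $(2\exp(-4.5))^m\le45^{-m}$. A union bound over $k$ gives $\limsup_n\mathbb P(\mathcal S^c)<0.01$.

The other two reasons to abort have vanishing probability, because $\sigma\to0$ and $R\to0$ in probability. By (5), the event that there is no abort and $|\mu-\alpha'|>10\sigma$ has probability at most $0.01$. Outside these events,
$$\mathrm{Exc}_j=(\alpha-\mu)_+\le(10+\delta^{-1/2})\sigma,$$
and $\sigma^2\lesssim(1+d/b)/(Kn)$ once $N\ge K$. Integrating over $u$ with Fatou's lemma completes the proof. ∎

**Proof of Theorem 3.** Put $\varepsilon=\operatorname{sign}(Y-1/2)\,X$. Under $P^k$, the sign and the coordinates of $X$ are independent, and all of them except $X_k$ are uniform. Hence $\varepsilon$ is uniform on $\{\pm1\}^K$ under every $P^k$.

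Apply Lemma 3 to these vectors. The matrix $J=\sum_kJ_k$ has trace at most $2Kb$, so $J_{jj}\le4b$ for at least half of the agents. Fix such a $j$. Let $t=(100\sqrt{nb})^{-1}$ and $P'=(1+t\varepsilon_j)P$.

The covariate law is unchanged, so $dP'^k/dP^k=1+t\varepsilon_j$ for every $k$. By Lemma 3, the two views of agent $j$ are within distance
$$K\exp(1-5000b)+0.09\sqrt{1/b+4}\le1/4 .$$
Since $\mathbb E_{P^j}X_j=1/2$, we have $P'^j(S>1-\alpha)=\alpha+t\min\{\alpha,1-\alpha\}/2$. Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** Any $G$ thresholds cut the line into at most $G+1$ intervals. Arrange these as the leaves of a binary tree with $L=1+\lceil\log_2(G+1)\rceil$ levels, and let $\chi(s)$ be the indicator vector of the nodes containing $s$. For each of the thresholds $t$, the half-line $(t,\infty)$ is a disjoint union of at most one node per level, not including the root. Giving the root the coefficient $-\alpha$, we get
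$$\mathbb 1\{s>t\}-\alpha=\langle\beta_t,\chi(s)\rangle,\qquad\|\beta_t\|^2\le L,\quad\|\chi(s)\|^2\le L.\tag{6}$$
Use the thresholds $q_1,\dots,q_K$, and take the tensor product of (6) with a representation of the weights. Since $\mathbb E_Pw_j\ge1$, Lemma 1 gives $d\le\kappa L^2$.

For the lower bound, let $S$ be independent of $X$, and write $w=(w_1,\dots,w_K)^\top$. Since $\mathbb E_Pw_j\le B$, Lemma 1 gives $d(\Gamma)\ge\alpha(1-\alpha)B^{-2}d(\mathbb E_Pww^\top)$. Let $\mathcal W$ be the closed convex hull of the matrices $w(x)w(x)^\top$, which is compact. The function $\operatorname{tr}(A^{-1}W)$ is convex in $A$ and linear in $W$. By the minimax theorem,
$$\max_{W\in\mathcal W}d(W)=\inf_{A\in\mathcal A}\sup_xw(x)^\top A^{-1}w(x)\ge\kappa .$$
The last step uses the representation $w=A^{1/2}(A^{-1/2}w)$. By continuity of $d$, finitely supported covariate laws approach the maximum. ∎

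**Proof of Proposition 2.** (a) Encoding $x$ by a coordinate vector in $\mathbb R^2$ gives $\kappa\le5$, so $d\lesssim\log^2K$. The quantiles are
$$q_j=(1-\alpha)\Big(1+\frac{\alpha\,2^{j/K}}{4-\alpha}\Big)<1.$$
The disjoint events $E_i=\{X=0,\ q_i<S\le q_{i+1}\}$, for $i<K$, thus have probability $\asymp1/K$. The inner product of $\psi_j$ with the normalized indicator of $E_i$ is $\omega_j(0)\sqrt{P(E_i)}\,(\mathbb 1\{i\ge j\}-\alpha)$. Consequently
$$\operatorname{tr}\Gamma^{1/2}\gtrsim K^{-1/2}\big\|(\mathbb 1\{i\ge j\}-\alpha)_{i,j<K}\big\|_*,$$
where $\|\cdot\|_*$ is the sum of the singular values.

The triangular matrix of ones has singular values $1/\big(2\sin\frac{(2i-1)\pi}{4K-2}\big)$ for $i<K$, and their sum is of order $K\log K$. The constant matrix has norm at most $K$. For large $K$, Lemma 1 therefore gives $d\gtrsim\log^2K$. For bounded $K$, use $d\ge\Gamma_{11}$.

(b) The ratio of the largest to the smallest value of $w_J$ is $((2r+1)/(2r-1))^r\le3$. The part of $\omega_J$ of degree $r$ is $(2r)^{-r}\prod_{l\in J}x_l$. These parts are orthogonal to each other and to all terms of lower degree. Hence $\Gamma\succeq\alpha(1-\alpha)(2r)^{-2r}I$, and Lemma 1 gives the claim. ∎

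**Proof of Proposition 3.** By (6), there is a finite-dimensional representation
$$w_j(X)(\mathbb 1\{S>t\}-\alpha)=\langle a_{jt},\Phi(X,Y)\rangle$$
for all agents $j$ and grid points $t$, with $\|a_{jt}\|^2\le L$ and $\|\Phi\|^2\le2\kappa L$. Agent $k$ publishes the sum of $\Phi/w_k$ over its data, plus Gaussian noise with covariance $(4\kappa L/\rho)I$. The squared sensitivity is at most $8\kappa L$. The Gaussian mechanism is zCDP with parameter equal to the squared sensitivity divided by twice the noise variance (Bun and Steinke, 2016), which here is at most $\rho$.

Let $R_j(t)$ be the inner product of $a_{jt}$ with the sum of all messages, divided by $Kn$. Its mean is $c_j(P^j(S>t)-\alpha)$ for some $c_j\in[1/B,B]$. It is sub-Gaussian with variance proxy
$$v=\frac{B^2}{4Kn}+\frac{4\kappa L^2}{\rho Kn^2}.$$
Say that $t$ *passes* if $R_j(t)\le-\sqrt{2v\log(1/\delta)}$. Agent $j$ uses the smallest grid point that passes together with all larger grid points, or $+\infty$ if there is none.

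Undercoverage requires the largest grid point with $P^j(S>t)>\alpha$ to pass, which has probability at most $\delta$. By a union bound, with probability at least $0.9$ every grid point with $P^j(S>t)\le\alpha-C\sqrt{vL}$ passes. On that event $\mathrm{Exc}_j\le C\sqrt{vL}+B\gamma$. ∎

It remains to prove the three lemmas. The first describes $d$ as a factorization norm.

**Lemma 1.** *Let $\Gamma$ be the Gram matrix of any functions $\psi_1,\dots,\psi_K\in L^2(P)$. Then $d(\Gamma)$ is the infimum of $\max_j\|a_j\|^2\cdot\mathbb E_P\|\Phi\|^2$ over all representations $\psi_j=\langle a_j,\Phi\rangle$ in a Hilbert space. The function $d$ is continuous, and*
$$\max\Big\{\max_j\Gamma_{jj},\ \frac{(\operatorname{tr}\Gamma^{1/2})^2}K\Big\}\le d(\Gamma)\le\operatorname{tr}\Gamma .$$

*Proof.* Given $A\in\mathcal A$, take the rows of $A^{1/2}$ as the $a_j$, and let $\Phi=A^{-1/2}\psi$. Then $\|a_j\|\le1$ and $\mathbb E\|\Phi\|^2=\operatorname{tr}(A^{-1}\Gamma)$.

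Conversely, given a representation, let $a$ be the operator with rows $a_j$. For $\epsilon>0$, put $A=(aa^\top+\epsilon I)/(\max_j\|a_j\|^2+\epsilon)\in\mathcal A$. Since $a^\top(aa^\top+\epsilon I)^{-1}a\preceq I$,
$$\operatorname{tr}(A^{-1}\Gamma)\le(\max_j\|a_j\|^2+\epsilon)\,\mathbb E\|\Phi\|^2 .$$

The Cauchy–Schwarz inequality gives $\Gamma_{jj}\le\|a_j\|^2\mathbb E\|\Phi\|^2$ and $(\operatorname{tr}\Gamma^{1/2})^2\le\operatorname{tr}A\cdot\operatorname{tr}(A^{-1}\Gamma)$. These are the lower bounds. The choice $A=I$ gives the upper bound. Finally, replacing $A$ by $(1-\epsilon)A+\epsilon I$ shows that
$$d(\Gamma')\le\frac{d(\Gamma)}{1-\epsilon}+\frac K\epsilon\|\Gamma-\Gamma'\|_{\rm op}$$
for all $\Gamma,\Gamma'$ and $\epsilon\in(0,1)$, which implies continuity. ∎

The second lemma turns indistinguishability into excess.

**Lemma 2.** *Let $P'$ be a base law with $P'^j\le2P^j$ and $P'^j(S>q_j)\ge\alpha+\lambda$. Suppose that, in a valid protocol, the views of agent $j$ under $P$ and $P'$ are within total variation distance $1/4$. Then $\mathbb P(\mathrm{Exc}_j\ge\lambda/2)\ge1/2$ under $P$.*

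*Proof.* Let $\mathrm{Exc}_j$ be defined from $P$ throughout, so that it is a fixed function of the view. The $P'^j$-coverage of $\mathcal C_j$ is at most $1-\alpha-\lambda+2\,\mathrm{Exc}_j$. By validity, $\mathrm{Exc}_j\ge\lambda/2$ with probability at least $1-\delta\ge3/4$ under $P'$. Under $P$ this probability is smaller by at most $1/4$. ∎

The last lemma is the core of the lower bounds. Its matrices do not depend on the perturbation, so the perturbation can be chosen after they are known.

**Lemma 3.** *Let $V^1,\dots,V^K$ be independent, and also independent given $M$. Suppose that $V^k$ includes an array $\varepsilon^k$ of $n$ independent uniform vectors in $\{\pm1\}^r$. Then there are matrices $J_k\succeq0$ with $\operatorname{tr}J_k\le2I(M;\varepsilon^k)$ and the following property.*

*Let $0<s\le1$, and let $\theta_1,\dots,\theta_K$ satisfy $\|\theta_k\|_1\le1$ and $n\|\theta_k\|^2\le s$. For every $j$, reweighting the joint law by $\prod_{k,i}(1+\langle\theta_k,\varepsilon^k_i\rangle)$ changes the law of $(M,V^j)$ in total variation by at most*
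$$K\exp\Big(1-\frac1{2s}\Big)+9\Big(s+n\sum_k\theta_k^\top J_k\theta_k\Big)^{1/2}.$$

*Proof.* We first treat one agent and omit the index $k$. Put
$$m_i=\mathbb E[\varepsilon_i\mid M,\varepsilon_{<i}],\qquad J=\sum_i\mathbb E[m_im_i^\top].$$
Consider a law on the cube with mean $z$. By the variational formula for relative entropy, its divergence from the uniform law is at least $\|z\|^2-\log\mathbb E\exp\langle z,\varepsilon_1\rangle\ge\|z\|^2/2$. The chain rule then gives $\operatorname{tr}J\le2I(M;\varepsilon)$.

Let $L_i=\prod_{l\le i}(1+\langle\theta,\varepsilon_l\rangle)$, a nonnegative martingale. Let $\nu$ be the first time it exceeds $\mathrm e$, and set $\bar L=L_{\nu\wedge n}$. The densities $L_n$ and $\bar L$ agree unless $\nu\le n$. With $q=1/s\ge1$, their total variation distance is therefore at most
$$\mathbb E[L_\nu;\nu\le n]\le\mathrm e^{1-q}\,\mathbb EL_n^q\le\mathrm e^{1-q+q^2s/2}=\mathrm e^{1-1/(2s)}.\tag{7}$$

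Next,
$$\bar L-1=\sum_i\mathbb 1\{\nu\ge i\}L_{i-1}\langle\theta,\varepsilon_i\rangle .$$
The coefficient $\mathbb 1\{\nu\ge i\}L_{i-1}$ is a function of $\varepsilon_{<i}$ with values in $[0,\mathrm e]$. When we condition on $M$, we may therefore replace $\varepsilon_i$ by $m_i$ in the $i$-th term. Orthogonality of the increments gives the first bound below, and the Cauchy–Schwarz inequality gives the second:
$$\mathbb E(\bar L-1)^2\le\mathrm e^2s,\qquad\mathbb E\big(\mathbb E[\bar L-1\mid M]\big)^2\le\mathrm e^2n\,\theta^\top J\theta.\tag{8}$$

Now restore the index $k$. By (7), replacing the weight $\prod_kL^k_n$ by $\prod_k\bar L^k$ costs at most $K\mathrm e^{1-1/(2s)}$. By conditional independence, the resulting likelihood ratio of $(M,V^j)$ is $\prod_k(1+x_k)$, where
$$x_j=\bar L^j-1,\qquad x_k=\mathbb E[\bar L^k-1\mid M]\quad(k\ne j).$$
For $k\ne l$, conditional independence followed by unconditional independence gives
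$$\mathbb E[x_kx_l]=\mathbb E[(\bar L^k-1)(\bar L^l-1)]=0 .$$

If $\sum_kx_k^2\le1/4$, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ yields $\prod_k(1+x_k)\ge1+\sum_kx_k-\sum_kx_k^2$. The product is always nonnegative, so in all cases
$$\Big(1-\prod_k(1+x_k)\Big)_+\le\Big|\sum_kx_k\Big|+4\sum_kx_k^2 .$$
The expectation of the left side is the remaining total variation distance. With $\eta=\sum_k\mathbb Ex_k^2$, it is at most $\min\{1,\sqrt\eta+4\eta\}\le3\sqrt\eta$. By (8), $\eta\le\mathrm e^2(s+n\sum_k\theta_k^\top J_k\theta_k)$. Since $3\mathrm e<9$, the lemma follows. ∎

## References

- Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
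- Bun, M., and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Duchi, J., and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
- Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. (2023). One-shot federated conformal prediction. *ICML*.
- Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. (2024). Marginal and training-conditional guarantees in one-shot federated conformal prediction. arXiv:2405.12567.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Isaev, R., Conrad, A., Belomestny, D., Moulines, E., and Samsonov, S. (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
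- Lu, C., Yu, Y., Karimireddy, S. P., Jordan, M. I., and Raskar, R. (2023). Federated conformal predictors for distributed uncertainty quantification. *ICML*.
- Mayekar, P., Suresh, A. T., and Tyagi, H. (2021). Wyner–Ziv estimators: efficient distributed mean estimation with side-information. *AISTATS*.
- Nikolov, A., and Tang, H. (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*.
- Plassier, V., et al. (2024). Efficient conformal prediction under data heterogeneity. *AISTATS*.
- Pournaderi, M. (2026). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Slepian, D., and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*.
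- Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Vejling, M. V., Biscio, C. A. N., Mazoyer, A., Popovski, P., and Pandey, S. R. (2026). Multi-agent conformal prediction with personalized statistical validity. arXiv:2606.00717.
- Wen, H., Simeone, O., and Xing, H. (2026). Efficient federated conformal prediction with group-conditional guarantee. arXiv:2603.14198.
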